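# A short proof of a corrected convergence theorem for generalized convex games

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits a theorem of Zhu and Frazzoli. It states that a projected primal-dual method, run with finite differences and bounded delays, converges to a generalized Nash equilibrium whenever the game map is pseudo-monotone. The theorem is false, as Grammatico observed, so it cannot be proved at full strength. We give one short proof of two corrected versions. The first keeps mere pseudo-monotonicity and adds a local memory vector to the algorithm. The second keeps the algorithm and adds a strictness condition on the primal variables. Both assume that Lagrange multipliers exist, which the conclusion itself requires. The proof telescopes a single inequality against a slowly moving test point. We also prove the second theorem of Zhu and Frazzoli, on strongly monotone games, at full strength and extend it to every finite delay bound.

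## 1 Introduction

Agents in a power grid or a traffic network share resources but minimize different costs. They may have to find an equilibrium from measured function values and outdated reports of each other's decisions. Zhu and Frazzoli [14] proposed two gradient algorithms for this setting. Their main result, Theorem 4.1 of [14], asserts that the first converges for pseudo-monotone games. We follow the statements and numbering of their arXiv version.

That assertion is false. Its proof shows that, for each test point, some cluster point of the iterates satisfies the variational inequality against that test point. After relation (19) of [14], it assumes that one cluster point serves all test points. Producing such a cluster point is the difficulty that a correction must address.

*Literature review.* The failure of the theorem was pointed out by Grammatico [10]. One remedy is to assume more about the game. Huang and Hu [11] treat delayed payoff feedback for pseudo-monotone *plus* games, a class that can exclude even the Lagrangian of a strongly convex program (Section 5.3). For continuous-time saddle flows, strict convexity in the primal variable suffices; see Goebel [9].

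Another remedy is to pull each state toward a running average of its past. This is the lagging anchor of Dahl [3], the Heavy Anchor of Gadjov and Pavel [6], and the separable regularization of You and Mallada [12]. The closest discrete-time results that we know are those of Gao and Pavel [7], for interior variationally stable equilibria, and of Zheng, You and Mallada [13], for a constrained saddle-point problem. Both analyze a differential equation and pass to the iteration by stochastic approximation.

We take the anchor and its quadratic Lyapunov function from these works. The fixed-test-point step below is the usual quasi-Fejér argument [2]. Moving test points appear in Zinkevich's dynamic regret bound [15], and proximal test points in the work of Davis and Drusvyatskiy [4].

*Contributions.* We treat both scenarios of [14] without using any of its lemmas.

[Scenario One] The game map is pseudo-monotone and the delay bound is unknown. We prove the conclusion claimed in [14] with an anchor of any positive gain, and without an anchor under primal strictness. The new step is to test the basic inequality at the projected gradient step of a slowly moving point. This yields the missing cluster point directly, including on the boundary, with no limiting differential equation.

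[Scenario Two] The game map is strongly monotone and there are no inequality constraints. We prove a statement that contains Theorem 4.2 of [14].

Section 5 gives two counterexamples to the original main theorem. One concerns the algorithm and the other the existence of multipliers.

## 2 Problem formulation

This section recalls the model of [14] and fixes notation.

### 2.1 Generalized convex game

Player $i\in V=\{1,\dots,N\}$ chooses $x^{[i]}\in X_i\subseteq\mathbb R^{n_i}$. Write $X=\prod_iX_i\subseteq\mathbb R^n$. Given the other players' choices $x^{[-i]}$, player $i$ faces the problem
$$\min_{x^{[i]}\in X_i} f_i(x^{[i]},x^{[-i]})\quad\text{s.t.}\quad G^{[i]}(x^{[i]},x^{[-i]})\le0,$$
where $f_i:\mathbb R^n\to\mathbb R$ and $G^{[i]}:\mathbb R^n\to\mathbb R^{m_i}$. A point that solves all $N$ problems is a *generalized Nash equilibrium* (GNE).

**Assumption 2.1.** Each $X_i$ is compact and convex, and some $x\in X$ satisfies all constraints. The functions $f_i$ and $G^{[i]}$ are convex in $x^{[i]}$ and smooth. Locally Lipschitz first derivatives suffice.

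At time $k$, player $i$ holds a delayed profile $\hat x_{i,k}\in X$. Its $i$-th block is the current state $x_k^{[i]}$. Its $j$-th block is $x^{[j]}_{k-\tau}$ for an integer $\tau\in[0,\tau_{\max}]$ that may depend on $i,j,k$. With $x_t=x_0$ for $t<0$, we have
$$\|\hat x_{i,k}-x_k\|\le\sum_{t=k-\tau_{\max}}^{k-1}\|x_{t+1}-x_t\|.\tag{1}$$

Player $i$ observes only function values and estimates gradients with perturbations of size $c_i(k)>0$. Put $c_k=\max_ic_i(k)$. The perturbations in [14] are diminishing. Our standing convention is only that they are bounded.

### 2.2 Notations and notions

The projection $P_Z$ onto a nonempty closed convex set $Z$ is non-expansive, and $P_Z[w]$ is the unique point of $Z$ with
$$\langle w-P_Z[w],\,z-P_Z[w]\rangle\le0\qquad\forall z\in Z.\tag{2}$$

A map $F$ is *pseudo-monotone* on $Z$ if, for $u,p\in Z$, the inequality $\langle F(p),u-p\rangle\ge0$ implies $\langle F(u),u-p\rangle\ge0$. It is *$\rho$-strongly monotone*, with $\rho>0$, if $\langle F(u)-F(p),u-p\rangle\ge\rho\|u-p\|^2$ for all $u,p\in Z$.

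The letter $C$ denotes a finite constant that may change between occurrences. It never depends on time or on a test point.

## 3 Preliminaries

Let $H_i(x,\mu^{[i]})=f_i(x)+\langle\mu^{[i]},G^{[i]}(x)\rangle$. Call $(x,\mu)$, with $x\in X$ and $\mu\ge0$, a *KKT pair* if for each $i$:

- $x^{[i]}$ minimizes $H_i(\cdot,x^{[-i]},\mu^{[i]})$ over $X_i$;
- $\mu^{[i]}$ maximizes $\langle\cdot,G^{[i]}(x)\rangle$ over $\mathbb R^{m_i}_{\ge0}$.

The second condition is equivalent to
$$G^{[i]}(x)\le0,\qquad\langle\mu^{[i]},G^{[i]}(x)\rangle=0.\tag{3}$$

**Assumption 3.1.** There are $\vartheta_i>0$ such that every KKT pair has $\|\mu^{[i]}\|\le\vartheta_i$ for all $i$.

Fix $r_i>0$ and set
$$M_i=\{\mu^{[i]}\ge0:\|\mu^{[i]}\|\le\vartheta_i+r_i\},\qquad K=X\times\prod_iM_i.$$
Let $S$ consist of the points of $K$ that satisfy the two conditions above with $M_i$ in place of the orthant. This is the set $\mathbb X_{\rm UC}(M)$ of [14].

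For $\eta=(x,\mu)$, the *game map*, written $\nabla\Theta$ in [14], is
$$F(\eta)=\Big(\big(\nabla_{x^{[i]}}H_i(x,\mu^{[i]})\big)_{i\in V},\ \big(-G^{[i]}(x)\big)_{i\in V}\Big).$$
Both $F$ and $T(v):=P_K[v-F(v)]$ are Lipschitz on the compact set $K$. For $p\in K$, the first-order conditions for convex minimization and (2) give
$$p\in S\iff\langle F(p),u-p\rangle\ge0\ \ \forall u\in K\iff p=T(p).\tag{4}$$

The next proposition relates $S$ to the original game.

**Proposition 3.1.** *Under Assumptions 2.1 and 3.1, the following hold.*

*(P1) The KKT pairs are exactly the points $(x,\mu)\in S$ for which $x$ is a GNE.*

*(P2) If a KKT pair exists and $F$ is pseudo-monotone on $K$, then every point of $S$ is a KKT pair.*

**Proof.** (P1) A KKT pair lies in $K$ by Assumption 3.1, and hence in $S$. By (3), $x$ is feasible, and every feasible deviation $z$ of player $i$ satisfies
$$f_i(x)=H_i(x,\mu^{[i]})\le H_i(z,x^{[-i]},\mu^{[i]})\le f_i(z,x^{[-i]}).$$
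Conversely, if $(x,\mu)\in S$ and $x$ is feasible, then comparing $\mu^{[i]}$ with $0\in M_i$ gives (3).

(P2) We use Minty's classical description [5],
$$S=\{p\in K:\langle F(u),u-p\rangle\ge0\ \ \forall u\in K\}.\tag{5}$$
The inclusion $\subseteq$ follows from (4) and pseudo-monotonicity. For the reverse inclusion, replace $u$ by $p+t(u-p)$, divide by $t$, and let $t\downarrow0$. In particular, $S$ is convex.

Let $p$ be a KKT pair and $q\in S$. For $0<t\le1$, the point $(1-t)q+tp\in S$ has $\|\mu^{[i]}\|<\vartheta_i+r_i$. Each of its multipliers is thus a local, hence global, maximizer of its linear objective over the orthant. So this point satisfies (3). Letting $t\downarrow0$ shows that $q$ does too. ∎

## 4 Distributed computation algorithms

### 4.1 Scenario one: pseudo-monotone game map

Let $e_{i,\ell}\in\mathbb R^n$ be the unit vector of the $\ell$-th coordinate of player $i$. As in [14], the estimate $D_k$ of $F(\eta_k)$ has primal entries
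$$\frac{H_i(\hat x_{i,k}+c_i(k)e_{i,\ell},\mu^{[i]}_k)-H_i(\hat x_{i,k}-c_i(k)e_{i,\ell},\mu^{[i]}_k)}{2c_i(k)}\tag{6}$$
and dual blocks $-G^{[i]}(\hat x_{i,k})$. By the mean value theorem, (6) is within $Cc_k$ of the corresponding partial derivative at $(\hat x_{i,k},\mu_k^{[i]})$.

**Algorithm 1.** Fix a gain $\beta\ge0$ and initial points $\eta_0,y_0\in K$. For $k\ge0$, set
$$\begin{aligned}\eta_{k+1}&=P_K[\eta_k-\alpha_kD_k-\alpha_k\beta(\eta_k-y_k)],\\ y_{k+1}&=P_K[y_k+\alpha_k\beta(\eta_k-y_k)].\end{aligned}$$

For $\beta=0$, the anchor $y_k$ is constant and this is exactly Algorithm 1 of [14]. Since $K$ is a product, each player updates its own blocks of $\eta_k$ and $y_k$. The anchor needs no additional messages or function values.

**Theorem 4.1.** *Suppose that a KKT pair exists and that:*

- *(A1) $\tau_{\max}<\infty$;*
- *(A2) Assumptions 2.1 and 3.1 are satisfied;*
- *(A3) $\alpha_k>0$, $\sum_k\alpha_k=\infty$ and $\sum_k\alpha_k^2<\infty$;*
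- *(A4) $\sum_k\alpha_kc_k<\infty$;*
- *(A5) $F$ is pseudo-monotone on $K$.*

*Suppose also that one of the following holds:*

- *(i) $\beta>0$;*
- *(ii) $\beta=0$, and some $p^*=(x^*,\mu^*)\in S$ satisfies $\langle F(\eta),\eta-p^*\rangle>0$ for all $\eta=(x,\mu)\in K$ with $x\ne x^*$.*

*Then, from any initial points, $\eta_k$ converges to some $(\tilde x,\tilde\mu)\in S$, and $\tilde x$ is a GNE.*

The claim in [14] is this conclusion for $\beta=0$ under (A1)–(A5) alone. By (P1), the conclusion implies that a KKT pair exists, so that added hypothesis excludes no case in which the claim is true.

**Proof.** Call a nonnegative sequence $a_k$ *negligible* if
$$\sum_{k<J}\alpha_ka_k=o\Big(\sum_{k<J}\alpha_k\Big)\quad\text{as }J\to\infty.$$
Since $\sum_k\alpha_k=\infty$, this holds whenever $\sum_k\alpha_ka_k<\infty$, and it implies $\liminf_k a_k=0$. A sum of two negligible sequences is negligible.

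*Step 1: the basic inequality.* Put $\xi_k=D_k-F(\eta_k)$. The sequence $D_k$ is bounded, so $\|\eta_{k+1}-\eta_k\|\le C\alpha_k$. With $\alpha_t=0$ for $t<0$, relation (1) gives
$$\|\xi_k\|\le Cc_k+C\sum_{t=k-\tau_{\max}}^{k-1}\alpha_t.$$
Since $2\alpha_k\alpha_t\le\alpha_k^2+\alpha_t^2$, it follows that $\sum_k\alpha_k\|\xi_k\|<\infty$.

For $u\in K$, non-expansiveness gives
$$\begin{aligned}\|\eta_{k+1}-u\|^2&\le\|\eta_k-u\|^2-2\alpha_k\langle D_k+\beta(\eta_k-y_k),\eta_k-u\rangle+C\alpha_k^2,\\ \|y_{k+1}-u\|^2&\le\|y_k-u\|^2+2\alpha_k\beta\langle\eta_k-y_k,y_k-u\rangle+C\alpha_k^2.\end{aligned}$$
Let $W_k(u)=\|\eta_k-u\|^2+\|y_k-u\|^2$. Adding the two inequalities yields
$$2\alpha_k\big(\langle F(\eta_k),\eta_k-u\rangle+\beta\|\eta_k-y_k\|^2\big)\le W_k(u)-W_{k+1}(u)+\varepsilon_k,\tag{7}$$
where $\varepsilon_k=C(\alpha_k^2+\alpha_k\|\xi_k\|)$ is summable and independent of $u$.

*Step 2: a fixed test point.* The set $S$ is nonempty by (P1). For $u=p\in S$, both terms on the left of (7) are nonnegative by (5). Hence $W_k(p)+\sum_{t\ge k}\varepsilon_t$ is nonincreasing, so $W_k(p)$ converges for every $p\in S$. Summing (7) also gives
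$$\sum_k\alpha_k\big(\langle F(\eta_k),\eta_k-p\rangle+\beta\|\eta_k-y_k\|^2\big)<\infty.\tag{8}$$

*Step 3: a slow sequence near the iterates.* We find $v_k\in K$ such that
$$\delta_k:=\|\eta_k-v_k\|+\|v_{k+1}-v_k\|/\alpha_k$$
is negligible.

In case (i), take $v_k=y_k$. Then $\delta_k\le(1+\beta)\|\eta_k-y_k\|$, which is negligible by (8) and the Cauchy–Schwarz inequality.

In case (ii), take $v_k=(x^*,\mu_k)$. For each $\theta>0$, compactness gives $C_\theta$ such that
$$\|x-x^*\|\le\theta+C_\theta\langle F(\eta),\eta-p^*\rangle\quad\text{on }K.$$
So $\|\eta_k-v_k\|=\|x_k-x^*\|$ is negligible by (8).

It remains to bound the motion of $\mu_k$. We have $G^{[i]}(x^*)\le0$ by (P2). Projection onto $M_i$ takes the positive part and multiplies it by a factor in $(0,1]$. The increment $\Delta_k$ of any one coordinate of $\mu_k$ therefore satisfies $\Delta_k\le\alpha_kb_k$, where $b_k=C\|x_k-x^*\|+\|\xi_k\|$ is negligible. Thus $|\Delta_k|\le2\alpha_kb_k-\Delta_k$, and telescoping gives
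$$\sum_{k<J}|\Delta_k|\le2\sum_{k<J}\alpha_kb_k+C.$$
Summing over the coordinates shows that $\delta_k$ is negligible.

*Step 4: a moving test point.* Put $u_k=T(v_k)$. By (2) and the Lipschitz continuity of $F$ on $K$,
$$\|v_k-u_k\|^2\le\langle F(v_k),v_k-u_k\rangle\le\langle F(\eta_k),\eta_k-u_k\rangle+C\delta_k.$$
Since $T$ is Lipschitz and $K$ is bounded, $W_{k+1}(u_{k+1})\le W_{k+1}(u_k)+C\alpha_k\delta_k$. Taking $u=u_k$ in (7), we obtain
$$2\alpha_k\|v_k-u_k\|^2\le W_k(u_k)-W_{k+1}(u_{k+1})+C\alpha_k\delta_k+\varepsilon_k.$$
The $W$-terms telescope, so $\|v_k-T(v_k)\|^2+\delta_k$ is negligible.

By compactness, this quantity tends to zero along a subsequence on which $v_k$ converges to some $\tilde\eta\in K$. Then $\tilde\eta=T(\tilde\eta)$, so $\tilde\eta\in S$ by (4). Also $\eta_k\to\tilde\eta$ along this subsequence.

By Step 2, $W_k(\tilde\eta)$ converges. In case (i), $y_k=v_k$, so the subsequence shows that the limit is zero. In case (ii), $y_k$ is constant, so $\|\eta_k-\tilde\eta\|$ converges, again to zero. Hence the whole sequence $\eta_k$ tends to $\tilde\eta$. Its primal part is a GNE by Proposition 3.1. ∎

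### 4.2 Scenario two: strongly monotone game map

Now there are no inequality constraints, so $K=X$, $H_i=f_i$ and $F=(\nabla_{x^{[i]}}f_i)_{i\in V}$. The algorithm is that of [14], unchanged.

**Algorithm 2.** Choose $x_0\in X$ and iterate $x_{k+1}=P_X[x_k-\alpha D_k]$, with $D_k$ given by (6).

**Theorem 4.2.** *Suppose that Assumption 2.1 holds, $\tau_{\max}<\infty$ and $\sum_kc_k^2<\infty$. Let $F$ be $\rho$-strongly monotone and $L$-Lipschitz on $X$, and let*
$$0<\alpha<\rho/\Lambda^2,\qquad\Lambda=L\big(1+\sqrt N\,\tau_{\max}\big).$$
*Then $x_k$ converges to a Nash equilibrium.*

The proof absorbs the delay errors into the sum of squared steps, as is customary for partially asynchronous methods [1].

**Proof.** By Brouwer's theorem, the continuous map $T:X\to X$ has a fixed point $x^*$, which is an equilibrium by (4). Put
$$d_k=\|x_k-x^*\|,\qquad s_k=\|x_{k+1}-x_k\|,\qquad g_k=\|D_k-F(x_{k+1})\|.$$
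By (1),
$$g_k\le Ls_k+\sqrt NL\sum_{t=k-\tau_{\max}}^{k-1}s_t+Cc_k.$$
With $\sigma_J=(\sum_{k<J}s_k^2)^{1/2}$, Minkowski's inequality gives $(\sum_{k<J}g_k^2)^{1/2}\le\Lambda\sigma_J+C$.

Using (2), and then strong monotonicity with (4), we get
$$\begin{aligned}d_{k+1}^2-d_k^2+s_k^2&\le-2\alpha\langle D_k,x_{k+1}-x^*\rangle\\&\le-2\alpha\rho\,d_{k+1}^2+2\alpha g_kd_{k+1}\\&\le-\alpha\rho\,d_{k+1}^2+(\alpha/\rho)g_k^2.\end{aligned}$$
Summing over $k<J$ yields
$$\alpha\rho\sum_{k<J}d_{k+1}^2\le d_0^2-\sigma_J^2+\frac\alpha\rho(\Lambda\sigma_J+C)^2.$$
The right side is a quadratic in $\sigma_J$ with negative leading coefficient, so it is bounded above independently of $J$. Hence $d_k\to0$. ∎

**Remark 4.1.** Theorem 4.2 of [14] assumes that $c_k$ is summable and that
$$\tau_{\max}<\frac{\rho}{4NL},\qquad0<\alpha<\frac{\rho-4NL\tau_{\max}}{L^2(2+16N^2\tau_{\max})}.$$
Apart from the trivial case where $X$ is a point, $\rho\le L$. These conditions then force $\tau_{\max}=0$ and $\alpha<\rho/(2L^2)$, so that theorem is a special case of ours. In that case the classical contraction estimate $d_{k+1}\le(1-2\alpha\rho+\alpha^2L^2)^{1/2}d_k+Cc_k$ also suffices.

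## 5 Discussions

### 5.1 Failure of the original statement

Theorem 4.1 fails if both (i) and (ii) are dropped. The refutation is due to Grammatico [10]. For completeness, we verify it on the standard bilinear game, for arbitrary step-sizes.

**Example 5.1.** Let $N=2$, $X_i=[-1,1]$, $f_1=x^{[1]}x^{[2]}=-f_2$ and $G^{[i]}\equiv-1$, with no delays. The map $F=(x^{[2]},-x^{[1]},1,1)$ satisfies $\langle F(\eta)-F(\eta'),\eta-\eta'\rangle=0$, so (A5) holds.

At a GNE, the two costs equal $-|x^{[2]}|$ and $-|x^{[1]}|$, and they sum to zero. Thus $x=0$ is the only GNE and $(0,0)$ is the only KKT pair. In particular, (A2) holds.

Let $\beta=0$. The differences (6) are exact, so $x_{k+1}=P_X[w_k]$ with $\|w_k\|^2=(1+\alpha_k^2)\|x_k\|^2$. Either $x_{k+1}=w_k$, or $x_{k+1}$ lies on the boundary of the square and has norm at least one. By induction,
$$\|x_k\|\ge\min\{1,\|x_0\|\}\qquad\forall k.$$
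No run with $x_0\ne0$ converges to a GNE.

### 5.2 Discussion on Assumption 3.1

Assumption 3.1 holds vacuously when there is no KKT pair. This is a second obstruction to the original statement, and it also affects Proposition 3.1(P2) of [14].

**Example 5.2.** Let $N=1$, $X=[-1,1]$, $f(x)=x$ and $G(x)=x^2$. Then $F=(1+2\mu x,-x^2)$ and
$$\langle F(\eta)-F(\eta'),\eta-\eta'\rangle=(\mu+\mu')(x-x')^2\ge0.$$
The only feasible point, $x=0$, does not minimize $x+\mu x^2$ over $X$ for any $\mu\ge0$. So (A2) and (A5) hold, but no point of $S$ has a feasible primal part. No algorithm can achieve the claimed conclusion for this game.

### 5.3 Comparison with earlier arguments

The pseudo-monotone plus condition of [11] implies that $F(\eta)=F(p)$ whenever $p\in S$ and $\langle F(\eta),\eta-p\rangle=0$. Such an $\eta$ lies in $S$ by (4), so (8) alone then supplies a cluster point in $S$.

Inequality constraints easily destroy this condition. Take $f=x^2/2-x$ and $G=x$ on $[-1,1]$. The game map $F=(x-1+\mu,-x)$ is monotone, and $p^*=(0,1)$ gives $\langle F(\eta),\eta-p^*\rangle=x^2$. Since $F(0,0)\ne F(p^*)$, the plus condition fails, while case (ii) of Theorem 4.1 applies.

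For anchored dynamics, the established route is to prove convergence of a flow, for instance by LaSalle's principle [6], and to transfer it to the iteration by stochastic approximation [7,13]. Equilibria on the boundary also call for a theory of projected flows [8,9]. Step 4 replaces these stages with one telescoping sum.

## 6 Conclusions

The main theorem of [14] is false as written. When multipliers exist, its conclusion holds after adding either an anchor of any positive gain or a primal strictness condition. Both corrections follow from inequality (7), tested first at an equilibrium and then at a slowly moving point. The strongly monotone theorem of [14] is true, and it extends to every finite delay bound with a suitably small step-size.
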